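\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\error}{\mathrm{error}}
\newcommand{\encthresh}{\mathsf{EncThresh}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Comp}{\mathsf{Comp}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\params}{\mathsf{params}}

\title{Mirror Pairs and the Hardness of Private Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

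\begin{document}
\maketitle

\begin{abstract}
Bun and Zhandry proved that if strongly correct order-revealing encryption exists, then encrypted threshold functions are efficiently PAC learnable, but have no efficient $(\eps,\delta)$-differentially private learner. We give a simpler proof of this theorem for the same concept class, under the same assumption, and with the same parameters.

Our hard distribution is uniform over encryptions of polynomially many consecutive integers, which we cut into fixed blocks. We show that the largest drop of an accurate hypothesis between two adjacent blocks gives away the location of a training example. The main step pairs each point of a block with its mirror image in the next block. Any two such pairs are nested, so their correlation is exactly the advantage of an adversary that uses one challenge ciphertext.
\end{abstract}

\section{Introduction}

A classifier trained on personal data may reveal the records it was trained on. Differential privacy \cite{DMNS06, DKMMN06} rules this out by limiting the influence of each record on the output. When Kasiviswanathan et al.\ \cite{KLNRS11} added this requirement to Valiant's PAC model \cite{Val84}, they asked whether it can turn a computationally easy learning problem into a hard one. Bun and Zhandry \cite{BZ16} showed that it can, using \emph{order-revealing encryption} (ORE). Bun, Cohen, and Desai \cite{BCD24} later streamlined the argument, and theirs is the simplest earlier proof we know.

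In this paper we give a simpler proof. It is self-contained, and its lower bound consists of a union bound, a telescoping sum, and the expansion of one square.

\subsection{Private Learning and the Separation Theorem}

A PAC learner receives $n$ random examples labeled by an unknown concept. It is $(\alpha,\beta)$-accurate if, except with probability $\beta$, it returns a hypothesis with error at most $\alpha$ on fresh examples. The class $\encthresh$ of \cite{BZ16} consists of threshold functions whose inputs are encrypted under an ORE scheme. Here is the main theorem of that paper in its quantitative form, which combines Theorems 2.5, 3.1, and 3.2 of the arXiv version. Formal definitions are in Section~\ref{sec:prelim}.

\begin{theorem}[\cite{BZ16}]\label{thm:main}
Suppose there is a strongly correct ORE scheme with static single-challenge security. Then the efficiently computable class $\encthresh$ has the following properties.
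\begin{enumerate}
\item It is efficiently PAC learnable.
\item Let $\gamma,\xi$ be noticeable, let $n$ be a polynomial, and let $\beta>0$. If
\[\delta<\frac{1-\beta-\xi}{n}-e^{\eps}\xi,\]
then it has no efficient $(\eps,\delta)$-differentially private $(\frac12-\gamma,\beta)$-accurate learner using $n$ examples, whether proper or improper.
\end{enumerate}
\end{theorem}

By taking $\xi$ to be a small enough inverse polynomial, one sees that the second part covers every constant $\beta<1$, every $\eps$ that is at most logarithmic in the security parameter, and every $\delta=o(1/n)$.

\subsection{Our Techniques}

Encrypt each of $1,\dots,T$ once, for a large polynomial $T$, and ask the learner to learn the middle threshold under the uniform distribution on this table. Cut the table into many equal blocks, and call the union of two adjacent blocks a \emph{window}. Given a hypothesis $h$, count the entries it accepts in each block, and select the window across which this count drops the most.

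The selection does not look at the sample, and a window is a tiny part of the table. So if the learner is private, the selected window is unlikely to contain a training example. On the other hand, if $h$ is accurate, the drop across the selected window is large. It remains to show that an efficient learner cannot create a large drop across a window from which it has seen nothing.

Let $y_m$ be the label that $h$ gives to the encryption of $m$. For $u$ in the left block of a window, let $\bar u$ be its mirror image in the right block. The drop is $\sum_u (y_u-y_{\bar u})$. The reason for matching the blocks by reflection is that any two pairs are nested:
\[u\;<\;v\;<\;\bar v\;<\;\bar u.\]
An ORE adversary may therefore request encryptions of the outer pair and use the inner pair as its challenge. If it guesses ``left'' when $h$ labels the challenge like $u$ and unlike $\bar u$, its advantage is exactly the correlation between $y_u-y_{\bar u}$ and $y_v-y_{\bar v}$. Security thus makes the cross terms in the square of the drop negligible. With blocks of size $B$, the drop across an unseen window is then of order $\sqrt B$, whereas accuracy demands a drop linear in $B$.

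\subsection{Related Work}

\paragraph{Earlier Proofs of the Separation.}
The proof in \cite{BZ16} draws messages from a superpolynomial domain, sorts them, and uses the intervals between consecutive messages as buckets. It estimates the acceptance probability of $h$ on each bucket and accuses an example that separates two buckets with different estimates. To show that a withheld example is not accused, it builds an adversary with two challenge ciphertexts, and then converts it to a single-challenge adversary by a hybrid argument. The proof in \cite{BCD24} dispenses with the accusation procedure. It still uses buckets delimited by the sample, carries a distinguishing advantage over to a neighboring sample by differential privacy, and appeals to many-challenge security.

Our blocks are equal and are fixed before the sample is drawn. Hence there is no sorting, no tracking of the rank of a withheld example, and no need for messages to be distinct or well spaced. Acceptance rates are exact counts. The reduction runs the learner on an ordinary sample, so the privacy argument and the cryptographic argument do not interact. Finally, the mirror pairs lead straight to the single-challenge game, so there are no hybrids.

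The concept class and its non-private learner are those of \cite{BZ16}. We also take from that paper the ideas of looking for a drop between adjacent intervals and of squaring the drop so that its unknown sign cannot cause cancellation. Our reduction has a larger polynomial loss than theirs, and our hard distribution depends on the parameters $\gamma$ and $\xi$; neither affects Theorem~\ref{thm:main}. We do not revisit the separate question of constructing strongly correct ORE \cite[Section~4]{BZ16}, or the extension in \cite{BCD24} to schemes that leak more than order.

\paragraph{Traitor Tracing.}
Dwork et al.\ \cite{DNRRV09} introduced the use of tracing to prove computational lower bounds for privacy. Locating a jump along a line is the tracing method of Boneh, Sahai, and Waters \cite{BSW06}. Kowalczyk et al.\ \cite{KMUZ16} control the second moment of a decoder's advantage through a game with two challenges, and Goyal, Koppula, and Waters \cite{GKW18} deal with the sign of the advantage by using one extra encryption query. Our outer pair plays a role like that of their extra ciphertext.

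\paragraph{Sample Complexity Lower Bounds.}
It is a standard fact that a private algorithm cannot name a small set that is likely to meet its random input, and Lemma~\ref{lem:privacy} is an instance of it. Moran, Shlimovich, and Yan \cite{MSY26} recently combined this fact with a different second-moment argument to prove information-theoretic lower bounds for partial concept classes defined by random graphs.

\section{Preliminaries and Definitions}\label{sec:prelim}

Write $[N]=\{1,\dots,N\}$. All asymptotics refer to a security parameter $\lambda$, to which the lengths of examples and concepts are polynomially related. A function is \emph{negligible} if its absolute value is eventually below every inverse polynomial, and \emph{noticeable} if it is eventually above some inverse polynomial. We allow algorithms to draw uniform integers from a range, since simulating such draws with fair coins introduces only negligible error.

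\subsection{PAC Learning and Differential Privacy}

For Boolean functions $f,h$ and a distribution $\cD$ on their domain, let $\error_{\cD}(f,h)=\Pr_{x\sim\cD}[h(x)\ne f(x)]$.

\begin{definition}[\cite{Val84}]
An algorithm $L$ is an \emph{$(\alpha,\beta)$-accurate learner} for a class $\cC$ using $n$ examples if the following holds for every $f\in\cC$ and every distribution $\cD$. When $S$ consists of $n$ independent pairs $(x,f(x))$ with $x\sim\cD$, the hypothesis $h\gets L(S)$ satisfies $\error_{\cD}(f,h)\le\alpha$ with probability at least $1-\beta$.
\end{definition}

A learner is \emph{efficient} if it runs in polynomial time and outputs $h$ as a circuit. The hypothesis need not belong to $\cC$. A class is \emph{efficiently PAC learnable} if it can be learned for all $\alpha,\beta$ in time polynomial in $\lambda$, $1/\alpha$, and $1/\beta$.

\begin{definition}[\cite{DMNS06, DKMMN06}]
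An algorithm $L$ is \emph{$(\eps,\delta)$-differentially private} if
$\Pr[L(S)\in H]\le e^{\eps}\Pr[L(S')\in H]+\delta$
whenever $H$ is a set of hypotheses and the samples $S,S'$ differ in at most one position.
\end{definition}

\subsection{Order-Revealing Encryption}

The message space is $[N]$, where $N=2^{\ell}$ is superpolynomial and $\ell$ is polynomially bounded; one may take $\ell=\lambda$. An ORE scheme has four polynomial-time algorithms. Key generation $\Gen(1^\lambda,1^\ell)$ returns a secret key $\sk$ and public parameters $\params$. Encryption $\Enc(\sk,m)$, which may be randomized, returns a ciphertext. Decryption $\Dec(\sk,c)\in[N]\cup\{\bot\}$ and comparison $\Comp(\params,c,c')\in\{<,=,>,\bot\}$ are deterministic. The next two definitions are from \cite{BZ16}.

\begin{definition}
The scheme is \emph{strongly correct} if every output $(\sk,\params)$ of $\Gen$ has two properties. First, $\Dec(\sk,\Enc(\sk,m))=m$ always holds. Second, for arbitrary strings $c,c'$, the value $\Comp(\params,c,c')$ is $\bot$ if either string decrypts to $\bot$, and otherwise is the order relation between their decryptions.
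\end{definition}

\begin{definition}\label{def:security}
In the \emph{single-challenge game}, an adversary submits a list of messages $a_1<\dots<a_q$ and two further messages with $a_i<a_L<a_R<a_{i+1}$ for some $i\in[q-1]$. Keys are then generated. The adversary receives $\params$, an encryption of each listed message, and a challenge $c^*$, and it outputs a bit. The challenge encrypts $a_L$ in the \emph{left} game and $a_R$ in the \emph{right} game. The adversary's \emph{advantage} is its probability of outputting $1$ in the left game minus that in the right game. The scheme has \emph{static single-challenge security} if every polynomial-time adversary has negligible advantage.
\end{definition}

This game is a special case of the usual static many-challenge game, in which the adversary tries to distinguish encryptions of any two increasing sequences of equal length. Our proof therefore applies under that notion of security as well.

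\section{Encrypted Thresholds and their Learnability}

Fix a strongly correct ORE scheme with static single-challenge security. Let $(\sk^r,\params^r)$ be the keys that $\Gen$ produces from coins $r$. The class $\encthresh$ has one concept for each $r$ and each $t\in[N+1]$, given by
\[f_{t,r}(\params,c)=1\iff \params=\params^r\ \text{ and }\ \Dec(\sk^r,c)\in\{1,\dots,t-1\}.\]
It can be evaluated in polynomial time from its description $(t,r)$.

\subsection{Learning $\encthresh$ without Privacy}

The first part of Theorem~\ref{thm:main} is the textbook argument for thresholds, applied as in \cite{BZ16}. We include it for completeness.

\begin{theorem}\label{thm:learn}
For all $\alpha,\beta\in(0,1)$, the class $\encthresh$ has an $(\alpha,\beta)$-accurate learner that uses $n=\lceil\ln(1/\beta)/\alpha\rceil$ examples and runs in time polynomial in $\lambda$ and $n$.
\end{theorem}

\begin{proof}
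Let $f_{t,r}$ be the target. If there is no positive example, output the zero function $f_{1,r}$. Otherwise, read $\params^r$ off a positive example, and use $\Comp$ to find a positive example $(\params^r,c_{\max})$ with the largest plaintext. Output the hypothesis that accepts $(\params,c)$ when $\params=\params^r$ and $\Comp(\params^r,c,c_{\max})\in\{<,=\}$.

By strong correctness, the output computes $f_{s,r}$ for some $s\le t$, and it agrees with the whole sample. Its set of mistakes is $P_s=\{x: f_{s,r}(x)\ne f_{t,r}(x)\}$, and $P_1\supseteq\dots\supseteq P_t=\emptyset$. If none of these sets has mass above $\alpha$, the learner cannot fail. Otherwise it fails only if the sample misses the smallest one with mass above $\alpha$, which has probability at most $(1-\alpha)^n\le\beta$.
\end{proof}

\subsection{Hardness of Learning $\encthresh$ with Privacy}\label{sec:hard}

\begin{theorem}\label{thm:hard}
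Let $L$ be an efficient $(\eps,\delta)$-differentially private algorithm using $n$ examples, and let $M=M(\lambda)\ge2$ be an integer-valued polynomial. For all large $\lambda$, there are a target $f\in\encthresh$ and a distribution $\cD$ on which the output $h$ of $L$ satisfies
\[\Pr\left[\error_{\cD}(f,h)\le\frac12-\frac1M\right]\le n\left(\frac{e^{\eps}}{M}+\delta\right)+\frac1M.\]
\end{theorem}

This implies the second part of Theorem~\ref{thm:main}. Indeed, choose $M$ so that $1/M\le\min\{\gamma,\xi\}$ for large $\lambda$. A private $(\frac12-\gamma,\beta)$-accurate learner then has $1-\beta\le n(e^{\eps}\xi+\delta)+\xi$, which rearranges to $\delta\ge(1-\beta-\xi)/n-e^{\eps}\xi$.

\paragraph{The experiment.}
Let $B=M^6$ and $T=2MB$, so that $T\le N$ for large $\lambda$. Generate keys $(\sk,\params)$ from random coins $r$, and form the table
\[x_m=(\params,\Enc(\sk,m)),\qquad m\in[T].\]
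Let $\cD$ be uniform on the table and let $f=f_{MB+1,r}$, so that $f(x_m)=1$ exactly when $m\le MB$. Draw $m_1,\dots,m_n\in[T]$ independently and uniformly, let $S$ consist of $x_{m_1},\dots,x_{m_n}$ with their labels, and run $h\gets L(S)$. Call $h$ \emph{good} if $\error_{\cD}(f,h)\le\frac12-\frac1M$.

Cut $[T]$ into consecutive blocks $I_1,\dots,I_{2M}$ of size $B$, and write $y_m=h(x_m)$. For $j\in[2M-1]$, define the \emph{window} $W_j$ and its \emph{drop} $Z_j$ by
\[W_j=I_j\cup I_{j+1},\qquad Z_j=\sum_{m\in I_j}y_m-\sum_{m\in I_{j+1}}y_m.\]
Let $J=J(h)$ be the first index maximizing $Z_j$. Call a window \emph{seen} if it contains some $m_i$, and \emph{unseen} otherwise.

\begin{lemma}\label{lem:privacy}
If $L$ is $(\eps,\delta)$-differentially private, then $\Pr[W_J\text{ is seen}]\le n(e^{\eps}/M+\delta)$.
\end{lemma}

\begin{proof}
Fix the keys and the table, so that $J$ is a function of the hypothesis alone. Let $S_{-i}$ be $S$ with its $i$th example replaced by $(x_1,1)$, and let $h'\gets L(S_{-i})$. Then $m_i$ is independent of $h'$. Every window is a $1/M$ fraction of $[T]$, so
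\begin{equation}\label{eq:sound}
\Pr[m_i\in W_{J(h')}]=1/M.
\end{equation}
For each value of $(m_1,\dots,m_n)$, apply differential privacy to the set $\{g: m_i\in W_{J(g)}\}$. Averaging gives $\Pr[m_i\in W_{J(h)}]\le e^{\eps}/M+\delta$. Now sum over $i$.
\end{proof}

\begin{lemma}\label{lem:security}
If $L$ is efficient, then $p=\Pr[h\text{ is good and }W_J\text{ is unseen}]$ is at most $1/M$ for all large $\lambda$.
\end{lemma}

\begin{proof}
Independently of the experiment, choose a uniform $j\in[2M-1]$ and a uniform pair $u<v$ in $I_j$. Let $U$ be the indicator that $W_j$ is unseen. We bound $\E[UZ_j^2]$ from both sides.

\medskip\noindent\emph{Lower bound.}
For $k\in[M]$, block $I_k$ is labeled $1$ and block $I_{k+M}$ is labeled $0$. By telescoping, the number of mistakes of $h$ on these two blocks is
\[B-(Z_k+\dots+Z_{k+M-1})\ge B-MZ_J.\]
These pairs of blocks partition $[T]$, so $\error_{\cD}(f,h)\ge\frac12-\frac{MZ_J}{2B}$. Thus a good $h$ has $Z_J\ge 2B/M^2=2M^4$. Whatever the outcome of the experiment, $j=J$ with probability at least $1/(2M)$. Hence
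\begin{equation}\label{eq:lower}
\E[UZ_j^2]\ge\frac{p}{2M}\,(2M^4)^2=2M^7p.
\end{equation}

\medskip\noindent\emph{Upper bound.}
The reflection $m\mapsto\bar m=2jB+1-m$ maps $I_j$ onto $I_{j+1}$, so $Z_j=\sum_{m\in I_j}(y_m-y_{\bar m})$. Its square has $B$ diagonal terms, each at most $1$, and $B(B-1)$ cross terms. Hence
\begin{equation}\label{eq:upper}
\E[UZ_j^2]\le B+B^2|\mu|,\qquad\text{where }\ \mu=\E\big[U\,(y_u-y_{\bar u})(y_v-y_{\bar v})\big].
\end{equation}
We claim that $\mu$ is the advantage of the polynomial-time adversary in Algorithm~\ref{alg:adv}.

\begin{algorithm}[H]
\caption{Single-challenge adversary $\cA$}\label{alg:adv}
\begin{enumerate}
\item Draw $j,u,v$ and $m_1,\dots,m_n$ as above.
\item Submit the list $1,\dots,u,\bar u,\dots,T$ with challenge messages $a_L=v$ and $a_R=\bar v$. Attach $\params$ to the ciphertexts received, obtaining $x_m$ for each listed $m$ and a challenge $x^*$.
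\item If $W_j$ is seen, output $0$. Otherwise form $S$ and run $h\gets L(S)$.
\item Output $1$ if $h(x^*)=h(x_u)\ne h(x_{\bar u})$, and output $0$ otherwise.
\end{enumerate}
\end{algorithm}

The query is legal because $u<v<\bar v<\bar u$. All messages omitted from the list lie in $W_j$, so $\cA$ has the ciphertexts it needs in Step~3. Its view is distributed as in our experiment, with $x^*=x_v$ in the left game and $x^*=x_{\bar v}$ in the right game. Its advantage is therefore
\[\E\Big[U\cdot\big(\one[y_v=y_u\ne y_{\bar u}]-\one[y_{\bar v}=y_u\ne y_{\bar u}]\big)\Big].\]
The difference of indicators is $0$ if $y_u=y_{\bar u}$, is $y_v-y_{\bar v}$ if $(y_u,y_{\bar u})=(1,0)$, and is $y_{\bar v}-y_v$ if $(y_u,y_{\bar u})=(0,1)$. In each case it equals $(y_u-y_{\bar u})(y_v-y_{\bar v})$, which proves the claim.

So $\mu$ is negligible, and $B^2|\mu|\le B$ for large $\lambda$. Now \eqref{eq:lower} and \eqref{eq:upper} give $2M^7p\le 2B=2M^6$.
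\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Adding the two lemmas gives $\Pr[h\text{ is good}]\le n(e^{\eps}/M+\delta)+1/M$. This is an average over the keys and the table, so the bound holds for some fixed choice of them. That choice determines $f$ and $\cD$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Example Reidentification for $\encthresh$}

Bun and Zhandry phrase their lower bound in terms of an \emph{$(\alpha,\xi)$-example reidentification scheme}. We did not need this notion, but our proof also yields that form of the result. Such a scheme has a generator, which picks a concept, a distribution, an i.i.d.\ sample $S$, and a junk example. It also has a tracer, which shares the generator's state and maps a hypothesis to an element of $[n]\cup\{\bot\}$. Two conditions must hold for every efficient $L$ and all large $\lambda$. \emph{Completeness} requires that, with probability at most $\xi$, the hypothesis $L(S)$ has error at most $\alpha$ and yet is traced to $\bot$. \emph{Soundness} requires that, for each $i$, the hypothesis $L(S_{-i})$ is traced to $i$ with probability at most $\xi$, where $S_{-i}$ has the junk example in position $i$.

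\begin{corollary}[{\cite[Theorem~3.2]{BZ16}}]
For all noticeable $\gamma$ and $\xi$, the class $\encthresh$ has an efficient $(\frac12-\gamma,\xi)$-example reidentification scheme.
\end{corollary}

\begin{proof}
Choose a polynomial $M$ with $1/M\le\min\{\gamma,\xi\}$ for large $\lambda$. Generate $f$, $\cD$, and $S$ as in Section~\ref{sec:hard}, with junk example $x_1$. The tracer evaluates $h$ on the table and returns the least $i$ with $m_i\in W_{J(h)}$, or $\bot$ if there is none. Completeness is Lemma~\ref{lem:security}. Soundness follows from \eqref{eq:sound}, which holds for every $L$, even a computationally unbounded one.
\end{proof}

\end{document}
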